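# Constructive Safety Control with Partial-State Feedback: A Logarithmic Law for the Spacing of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many states of an uncertain cascade system must be measured to keep its output safe. We consider stages of equal dimension, drifts of linear growth, and control coefficients that differ from the identity by an unknown time-varying error of size at most $\bar\delta$. Let $\ell$ be the largest number of stages between a measured state and the next measured state or the input. If $\bar\delta\ge550\,\ell^{3/2}2^{-\ell}$, then no causal controller can keep the output between two parallel walls, however far apart they are and however large an input is allowed. If $\bar\delta\le e^{-\kappa\ell}/(16\ell^2)$, where $e^\kappa=3.2099\ldots$, then a recursive design turns any bounded, locally Lipschitz safety controller for a single integrator into one for the cascade, with an arbitrarily small margin and for bounded initial values of the inner states. The exponent $\kappa$ is optimal for linear time-invariant feedback. Hence, for small $\bar\delta$, one sensor in every $\Theta(\ln(1/\bar\delta))$ stages is necessary and sufficient.

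## I. Introduction

Control barrier functions and quadratic programming (QP) are standard tools for enforcing state constraints while staying close to a nominal controller [2]. For plants of higher relative degree, they have been combined with backstepping [3], [4] and funnel control [5].

Wu, Liu and Jiang [1] gave a constructive design for cascade systems with multiple safety constraints and an uncertain control coefficient in every stage. The only restriction they place on the error of a coefficient is that it be smaller than the nominal coefficient, whatever the order of the plant. Their controller measures every state, and they name partial-state feedback as a problem for further study.

Many sufficient conditions are known for control with fewer measurements. High-gain output feedback handles uncertain drifts [6], unknown constant control coefficients [7], and certain ranges of sensor and actuator gain errors [8], [9]. Recent work treats partial-state adaptive control [10] and output-feedback safety control of mobile robots [11]. Sufficient conditions do not show whether a restriction on the uncertainty comes from the design or from the plant.

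The closest impossibility theorems have other causes: fast growth in the unmeasured states [12], large functional uncertainty in discrete time [13], or an unstable pole observed through multiplicative noise [14]. Integrator chains are also known to be exponentially hard to learn to control [15]. We know of no published result showing that arbitrarily small coefficient errors in an integrator chain defeat every causal controller.

This paper proves such a result and complements it with a design. For the plants of Section II, the largest tolerable relative error $\delta^*$ satisfies
$$
\frac{e^{-\kappa\ell}}{16\,\ell^2}\le\delta^*\le550\,\ell^{3/2}\,2^{-\ell},\qquad \kappa=\frac{4G}{\pi}=1.1662\ldots,
$$
where $\ell$ is the longest gap between sensors and $G$ is Catalan's constant. Neither bound depends on the order of the plant or on the number of constraints. The upper bound covers nonlinear, adaptive, hybrid and sampled-data controllers with noise-free measurements. For example, a time-varying error of 1% rules out output-feedback safety control of 23 or more integrators. The lower bound has the exact exponent for linear time-invariant feedback.

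The main new idea is a perturbation that leaves the measurements exactly unchanged and ends in a state from which a perturbation twice as large can be hidden. Its construction borrows Skorokhod's reflection map [18] and an estimate of near-critical values in the spirit of Yomdin [17]. The design uses the planner–tracker separation of [19], high-gain scaling [6] and a small-gain synthesis [20], [1]. The constant $4G/\pi$ also governs the extension of Sobolev functions from a half-line, as shown by Kalyabin [16].

After the problem formulation in Section II, the paper proceeds as follows:

- Section III proves the limit for all causal controllers.
- Section IV finds the optimal exponent for linear controllers on one gap.
- Section V gives the recursive safety design and the main result.

## Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|w\|_t$ for the essential supremum of $|w|$ on $[0,t]$. The constant $\kappa$ satisfies
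$$
\kappa=\frac4\pi\int_1^\infty\frac{\ln\omega}{1+\omega^2}\,d\omega=\frac1\pi\int_{\mathbb R}\frac{|s|}{\cosh s}\,ds. \tag{1}
$$
If a stable, strictly proper, scalar rational function $\hat h$ has degree at most $N$, then its impulse response $h$ satisfies [21, Ch. 4]
$$
\int_0^\infty|h(t)|\,dt\le2N\sup_{\omega\in\mathbb R}|\hat h(\mathrm i\omega)|. \tag{2}
$$

## II. Problem Formulation

### A. Safety Control with Partial-State Feedback

Consider the cascade
$$
\dot x_i=f_i(t,x)+\big(I+\delta_i(t,x)\big)x_{i+1},\qquad i=1,\ldots,m, \tag{3}
$$
with $x_i\in\mathbb R^d$, state $x=[x_1;\ldots;x_m]$, input $x_{m+1}=u$ and output $x_1$.

**Assumption 1.** The unknown functions $f_i$ and $\delta_i$ are measurable in $t$ and continuous in $x$. For known constants $\bar f\ge0$ and $0\le\bar\delta<1$,
$$
|f_i(t,x)|\le\bar f\Big(1+\sum_{j=2}^i|x_j|\Big),\qquad|\delta_i(t,x)|\le\bar\delta .
$$

Such functions are called an *admissible uncertainty*.

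Safety is described by a set $\mathcal S=\{x_1:V_j(x_1)\le v_j,\ j=1,\ldots,n_c\}$.

**Assumption 2.** A locally Lipschitz map $\rho:\mathbb R^d\to\mathbb R^d$ is given. It satisfies $|\rho|\le\bar\rho$ on $\mathcal S$, and $\mathcal S$ is forward invariant for $\dot x_1=\rho(x_1)$.

Typically, $\rho$ is a QP-based safety controller for a single integrator, such as the one in [1].

The measurement is $y=[x_{a_1};\ldots;x_{a_p}]$, where $1=a_1<\cdots<a_p\le m$. With $a_{p+1}=m+1$, the *gaps* and the longest gap are
$$
\ell_q=a_{q+1}-a_q,\qquad\ell=\max_q\ell_q .
$$
Full-state feedback has $\ell=1$, and output feedback has $\ell=m$.

A *controller* is any set of pairs $(y,u)$, each defined on an interval $[0,T]$ with $y$ continuous and $u$ integrable, that is closed under restriction to shorter intervals. A *closed-loop trajectory* is a Carathéodory solution of (3) whose pair $(y,u)$ belongs to this set on every $[0,T]$ in its domain. This definition includes every causal feedback law and does not require uniqueness.

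The controller is *complete at* $x(0)$ if, for every admissible uncertainty, a closed-loop trajectory from $x(0)$ exists and every such trajectory on a bounded interval extends to $[0,\infty)$. It is *linear* if it is a proper, finite-dimensional, linear time-invariant system driven by $y$ and by additive reference signals. These signals and the initial controller state may depend arbitrarily on $y(0)$.

Given $\varepsilon,R>0$, the objective is as follows. Whenever $x_1(0)\in\mathcal S$ and $|x_i(0)|\le R$ for $i\ge2$, the controller is complete at $x(0)$, and every closed-loop trajectory satisfies
$$
\operatorname{dist}(x_1(t),\mathcal S)\le\varepsilon\ \text{ for all }t\ge0,\qquad x_2,\ldots,x_m\text{ and }u\text{ are bounded.} \tag{4}
$$
For given sensors, the problem is *solvable* at level $\bar\delta$ if this objective can be met for all data $(\mathcal S,\rho,\bar f,\varepsilon,R)$. Let $\delta^*$ be the supremum of the solvable levels. Let $\delta^*_{\rm lin}$ be the same supremum when only linear controllers are allowed.

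**Remark 1.** Exact safety follows from (4) by tightening the constraints by $\varepsilon$. Compared with the cascade in [1], the plant (3) has identity nominal coefficients and allows the uncertainty to depend on time. Corollary 1 returns to time-invariant plants.

### B. A Sub-Problem: The Chain between Two Sensors

For the negative results, fix a unit vector $\nu\in\mathbb R^d$ and a longest gap, starting at the measured index $a$. We use only uncertainties of the form
$$
f_i=0,\qquad\delta_i=(\gamma_i(t)-1)\nu\nu^T,\qquad|\gamma_i-1|\le\bar\delta,
$$
with $\gamma_i=1$ unless $a\le i<a+\ell$. Put
$$
n=\ell-2,\qquad\xi_j=\nu^Tx_{a+1+j}\ \ (0\le j\le n),\qquad v=\xi_{n+1}=\nu^Tx_{a+\ell}.
$$
Then
$$
\nu^T\dot x_a=\gamma_a\xi_0,\qquad\dot\xi_j=\gamma_{a+1+j}\,\xi_{j+1},\qquad j=0,\ldots,n. \tag{5}
$$
The vector $\xi=(\xi_0,\ldots,\xi_n)$ is not measured. It affects the rest of the plant only through the product $\gamma_a\xi_0$.

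## III. Ingredient: A Limit for All Causal Controllers

### A. Transversal States

A small change of $\xi_0$ can be hidden by adjusting $\gamma_a$, except near the zeros of $\xi_0$. Near a simple zero it can be removed by adjusting $\gamma_{a+1}$. Multiple zeros are the obstacle, and the following notion keeps them away.

Let $k=\lceil n/2\rceil$, $r=n-k$ and $\mu(t)=t^k/k!$. A polynomial $P$ is *$\eta$-transversal*, for $\eta>0$, if for every $t>0$,
$$
|P(t)|>\eta\mu(t)\quad\text{or}\quad|P'(t)|>\eta\mu'(t). \tag{6}
$$
A state is $\eta$-transversal if the polynomial $P_\xi(t)=\sum_{j=0}^n\xi_jt^j/j!$ is.

**Lemma 1.** Let $P$ and $Q\ne0$ be real polynomials of degree at most $n$, where $n\ge1$ and $Q$ has nonnegative coefficients. Put $w=\mu/Q$. The set of $c\in\mathbb R$ for which $P+cQ$ is not $\eta$-transversal has measure at most
$$
\eta\Big(2n\int_0^\infty w(t)\frac{dt}t+8n\sup_{t>0}w(t)\Big).
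$$

The proof is in Appendix A.

**Theorem 1.** Suppose that $550\,\ell^{3/2}2^{-\ell}\le\bar\delta<1$, and let $\nu$ be a unit vector. Then almost every initial state $x(0)$ has the following property. For every controller that is complete at $x(0)$, there exist an admissible uncertainty and a closed-loop trajectory from $x(0)$ such that
$$
\sup_{t\ge0}|\nu^Tx_1(t)|=\infty .
$$
This uncertainty has $f_i=0$ for all $i$. At most three of the $\delta_i$ are nonzero, and they are measurable functions of time alone.

The proof is given in Section III-B. Note that the controller is allowed to know $x(0)$.

For controllers described by differential equations, a collision can also be caused by a time-invariant plant in triangular form.

**Corollary 1.** Suppose that $2200\,\ell^{3/2}2^{-\ell}\le\bar\delta<1$ and $\bar f>0$. Consider a controller $\dot\zeta=\phi_1(t,\zeta,y)$, $u=\phi_2(t,\zeta,y)$, with $\phi_1,\phi_2$ locally Lipschitz and $\zeta(0)$ a continuous function of $y(0)$. For almost every $x(0)$ at which it is complete, and every $M>0$, there exist an admissible uncertainty and an initial state arbitrarily close to $x(0)$ such that $|\nu^Tx_1(t)|>M$ at some time. Each $f_i$ and $\delta_i$ can be taken to be a Lipschitz function of $(x_1,\ldots,x_i)$ alone.

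The proof is in Appendix B.

### B. Proof of Theorem 1

The hypothesis forces $\ell\ge15$, so $k,r\ge4$. Put $\beta=\binom{n-1}{k-1}$. This is a central binomial coefficient, so $\beta\ge2^{n-1}/\sqrt{2n}$, and therefore
$$
\frac{48n}{\beta}\le384\sqrt2\,n^{3/2}2^{-\ell}<\bar\delta. \tag{7}
$$

For almost every $x(0)$, we have $\xi_k(0)\ne0$ and $P_{\xi(0)}$ has no multiple root. For $P=P_{\xi(0)}$, the function $\max\{|P|/\mu,|P'|/\mu'\}$ is then continuous and positive on $(0,\infty)$. It is also bounded away from zero near $0$ and $\infty$. Thus the initial state is $\eta_0$-transversal for some $\eta_0>0$.

The trajectory is built in rounds. Suppose that it has been built up to a time at which the state is $\eta$-transversal. Call this time $0$, and put $P=P_{\xi(0)}$.

*1) A reference continuation.* Set every $\gamma_i=1$ from now on. By completeness, the trajectory continues to all $t\ge0$. Along this continuation, define
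$$
\Phi(t)=\int_0^t|v(s)|\frac{(t-s)^n}{n!}\,ds .
$$
Taylor's formula gives
$$
|\xi_0-P|\le\Phi,\qquad|\xi_1-P'|\le\Phi'. \tag{8}
$$
If $v=0$ almost everywhere, then the $a$-th derivative of $\nu^Tx_1$ is the nonzero polynomial $P$, and the theorem follows.

Otherwise, $\Phi^{(k)}(t)=\int_0^t|v(s)|(t-s)^r/r!\,ds$ is continuous, nondecreasing and unbounded. Let $T>0$ be the first time at which it equals
$$
H=\eta\beta/2 .
$$
On $[0,T]$, the inequality $(t-s)^{n-1}\le t^{k-1}(t-s)^r$ gives $\Phi'\le\mu'\Phi^{(k)}/\beta$. Hence
$$
\Phi'\le\tfrac12\eta\mu',\qquad\Phi\le\tfrac12\eta\mu\qquad\text{on }[0,T]. \tag{9}
$$
If $|\xi_0(t)|\le\Phi(t)$ at some $t\in(0,T]$, then $|P(t)|\le\eta\mu(t)$ by (8) and (9). In that case (6) gives $|P'(t)|>\eta\mu'(t)$. Using (8) and (9) again, we obtain
$$
|\xi_0(t)|\le\Phi(t)\ \Longrightarrow\ |\xi_1(t)|>\Phi'(t),\qquad0<t\le T. \tag{10}
$$

*2) A family of trajectories with the same measurements.* On $[0,T]$, define the Lipschitz function
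$$
\psi(t)=\Phi(t)-\max\Big\{0,\ \max_{0\le s\le t}\big(\Phi(s)-|\xi_0(s)|\big)\Big\}.
$$
Since $\Phi$ is nonnegative and nondecreasing,
$$
0\le\psi\le\min\{\Phi,|\xi_0|\}.
$$
Let $Z=\{t:\psi(t)=|\xi_0(t)|\}$. Outside $Z$, the subtracted maximum is locally constant, so $\psi'=\Phi'$. At almost every point of $Z$, the derivative $\psi'$ equals that of $|\xi_0|$, so $|\psi'|\le|\xi_1|$. By (10), we also have $|\xi_1|>\Phi'$ on $Z\setminus\{0\}$.

For $|c|\le\bar\delta/3$, put
$$
\xi_0^c=\xi_0+c\psi,\qquad\xi_j^c=\xi_j+c\Phi^{(j)}\quad(1\le j\le n).
$$
Choose the coefficients
$$
\gamma_a=\frac{\xi_0}{\xi_0+c\psi},\qquad
\gamma_{a+1}=\begin{cases}\dfrac{\xi_1+c\psi'}{\xi_1+c\Phi'}&\text{on }Z,\\[2mm]1&\text{outside }Z,\end{cases}\qquad
\gamma_{a+\ell-1}=1+c\operatorname{sgn}v .
$$
Here $\gamma_a=1$ where $\xi_0=0$, and all other coefficients equal one. The bounds above show that, almost everywhere, each coefficient differs from one by at most $2|c|/(1-|c|)\le\bar\delta$.

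By substitution, $\xi^c$ satisfies (5) with these coefficients and the same $v$. Moreover, $\xi^c(0)=\xi(0)$ and $\gamma_a\xi_0^c=\xi_0$. Replacing $\xi$ by $\xi^c$, and keeping the input and all other state components, therefore gives another solution of (3) on $[0,T]$. It has the same pair $(y,u)$, so it is a closed-loop trajectory.

*3) Doubling the transversality.* We have $P_{\xi^c(T)}=P_{\xi(T)}+cQ$, where
$$
Q(t)=\psi(T)+\sum_{j=1}^n\Phi^{(j)}(T)\frac{t^j}{j!}
$$
has nonnegative coefficients. Keeping the terms of degrees $k-1$, $k$ and $k+1$ gives
$$
\frac{Q(t)}{\mu(t)}\ge H+\frac{b_-}t+b_+t,\qquad b_-=k\,\Phi^{(k-1)}(T),\quad b_+=\frac{\Phi^{(k+1)}(T)}{k+1}.
$$
By the Cauchy–Schwarz inequality, $\Phi^{(k-1)}(T)\Phi^{(k+1)}(T)\ge\frac r{r+1}H^2$. Since $k,r\ge4$, it follows that $\sqrt{b_-b_+}\ge4H/5$. Thus $w=\mu/Q$ satisfies
$$
\sup w\le\frac1{2H},\qquad\int_0^\infty w\,\frac{dt}t\le\frac{\pi}{2\sqrt{b_-b_+}}\le\frac2H .
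$$
By Lemma 1, the values of $c$ for which $\xi^c(T)$ is not $2\eta$-transversal have measure at most $16n\eta/H=32n/\beta$. By (7), this is less than $2\bar\delta/3$.

We can therefore choose $|c|\le\bar\delta/3$ such that $\xi^c(T)$ is $2\eta$-transversal. Append the corresponding trajectory and start the next round.

*4) The length of a round.* By (6), neither of the polynomials $P\pm\eta\mu$ is identically zero. Hence $[T/2,T]$ contains an open interval $J$ of length at least $T/(4n+2)$ on which neither vanishes.

By (6), either $|P|>\eta\mu$ throughout $J$, or $|P'|>\eta\mu'$ throughout $J$. By (8) and (9), either $|\xi_0|\ge\eta\mu/2$ on $J$, or $|\xi_1|\ge\eta\mu'/2$ on $J$.

The output $z=\nu^Tx_1$ does not depend on $c$, and it satisfies $z^{(a)}=\xi_0$ and $z^{(a+1)}=\xi_1$. The mean value theorem for the $j$-th finite difference gives
$$
\sup_J|z|\ge\Big(\frac{|J|}{2j}\Big)^j\inf_J|z^{(j)}| .
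$$
Taking $j=a$ or $j=a+1$, we obtain
$$
\max_{[0,T]}|z|\ge c_0\,\eta\,T^{k+a}, \tag{11}
$$
where $c_0>0$ depends only on $a$ and $n$.

*5) Iteration.* If Step 1 never ends the construction, then round $i=0,1,\ldots$ has $\eta=2^i\eta_0$ and some length $T_i$. The definition of $T_i$ shows that the integral of $|v|$ over this round is at least $2^{i-1}\eta_0\beta\,r!/T_i^r$.

If $\sum_iT_i$ were finite, $v$ would not be integrable on a bounded interval. This contradicts completeness, because $v$ is a component of the state or of the input. Hence $\sum_iT_i=\infty$, and the trajectory is defined on $[0,\infty)$.

If $z$ were bounded, (11) would give $T_i=O(2^{-i/(k+a)})$, which is summable. Thus $z$ is unbounded. ∎

## IV. Ingredient: Linear Control of One Gap

### A. A Design and Its Optimality

For an integer $l\ge1$, let $B$ be the Butterworth polynomial of degree $l$. This is the monic real Hurwitz polynomial with $|B(\mathrm i\omega)|^2=1+\omega^{2l}$. Write
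$$
B(s)^2=s^lD(s)+N(s),\qquad\deg D=l,\quad\deg N<l .
$$
Let $(A_l,b_l,c_l)$ be a realization of $N/D$ with $\det(sI-A_l)=D(s)$. Consider the loop
$$
\dot\chi_j=\chi_{j+1}+w_j\ \ (1\le j\le l),\qquad\dot\zeta=A_l\zeta+b_l\chi_1,\qquad\chi_{l+1}=-c_l\zeta, \tag{12}
$$
where $\chi_j\in\mathbb R^d$ and the controller acts on each coordinate separately. Put $X=[\chi_1;\ldots;\chi_l;\zeta]$.

**Proposition 1.** Let $\bar\delta\le e^{-\kappa l}/(16l^2)$. There is a constant $C_l$ such that every solution of (12) with $|w_j(t)|\le\bar\delta|\chi_{j+1}(t)|+\bar w(t)$ for all $j$ satisfies
$$
\|X\|_t\le C_l\big(|X(0)|+\|\bar w\|_t\big).
$$

*Proof.* Poisson's formula and (1) give
$$
\ln B(1)^2=\frac1\pi\int_{\mathbb R}\frac{\ln(1+\omega^{2l})}{1+\omega^2}\,d\omega\le\ln2+\kappa l .
$$
The characteristic polynomial of (12) in each coordinate is $B^2$, so the loop is exponentially stable. The transfer function from $w_i$ to $\chi_j$ is
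$$
\frac{s^{l+j-1-i}D(s)}{B(s)^2}\quad(j\le i),\qquad-\frac{s^{j-1-i}N(s)}{B(s)^2}\quad(i<j\le l+1).
$$
Each numerator has degree less than $2l$ and nonnegative coefficients with sum at most $B(1)^2$. On the imaginary axis, the transfer function is therefore bounded by
$$
B(1)^2\,\frac{\max\{1,\omega^{2l}\}}{1+\omega^{2l}}\le2e^{\kappa l}.
$$
By (2), each impulse response has $L^1$ norm at most $8le^{\kappa l}$. For $W=\max_{2\le j\le l+1}\|\chi_j\|_t$ and some constant $C'$, this gives
$$
W\le C'|X(0)|+8l^2e^{\kappa l}\big(\bar\delta W+\|\bar w\|_t\big).
$$
The coefficient of $W$ on the right is at most $1/2$. This bounds $W$, and hence every $\|w_j\|_t$, by a multiple of $|X(0)|+\|\bar w\|_t$. Exponential stability gives the claim. ∎

No linear controller, of any order, has a better exponent.

**Theorem 2.** Suppose that $3000\,\ell^2e^{-\kappa\ell}\le\bar\delta<1$. For every linear controller and every initial state with $\xi_0(0)\ne0$ and $\xi_n(0)\ne0$, there is an admissible uncertainty for which $\xi$ is unbounded. It has $f_i=0$ and piecewise constant $\delta_i$.

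### B. Proof of Theorem 2

The hypothesis forces $n\ge8$.

*1) Switching.* Let $\theta_0$ and $\theta_n$ be piecewise constant with values in $\{1,1+\bar\delta\}$, and take
$$
\gamma_a=1/\theta_0,\qquad\gamma_{a+1}=\theta_0,\qquad\gamma_{a+\ell-2}=1/\theta_n,\qquad\gamma_{a+\ell-1}=\theta_n .
$$
In the coordinates $\bar\xi_0=\xi_0/\theta_0$ and $\bar\xi_n=\xi_n/\theta_n$, the closed loop is the nominal one between switches. Switching $\theta_j$ changes $\bar\xi_j$ by at least $\bar\delta|\bar\xi_j|/2$ and changes no other coordinate.

Let $h_1$ be the nominal response of $\bar\xi_n$ to a unit jump in $\bar\xi_0$. Let $h_2$ be the response of $\bar\xi_0$ to a unit jump in $\bar\xi_n$. If either is unbounded, then one of the two trajectories obtained by making or omitting the corresponding switch is unbounded. We may thus assume that $M_i=\sup|h_i|$ is finite for $i=1,2$.

By making or omitting a switch of $\theta_0$ at time $t$, we can ensure that
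$$
|\bar\xi_n(t+t_1)|\ge\tfrac14\bar\delta\,|h_1(t_1)|\,|\bar\xi_0(t^-)|
$$
for any prescribed $t_1>0$. The analogous statement holds for $\theta_n$, $h_2$ and $t_2>0$.

Put $\Lambda=\sqrt{M_1M_2}$. If $\bar\delta\Lambda>4$, then for suitable $t_1,t_2$ these two steps multiply $|\bar\xi_0|$ by at least a fixed factor greater than one. Repeating them proves the theorem. It remains to bound $\Lambda$ from below.

*2) Frequency-domain bounds.* In the nominal loop, the measured states up to index $a$ are integrals of $x_a$, and the other measured states are integrals of $u$. Absorb these integrators, and the components orthogonal to $\nu$, into the controller. Differences of trajectories then satisfy $v=-K(s)\,\nu^Tx_a$ for a proper rational function $K$. With $S=s^\ell/(s^\ell+K)$, equation (5) gives
$$
\hat h_1(s)=s^{n-1}\big(S(s)-1\big),\qquad\hat h_2(s)=s^{-n-1}S(s).
$$
These functions are analytic for $\operatorname{Re}s>0$, where $|\hat h_i(s)|\le M_i/\operatorname{Re}s$. Hence $F(z)=S(e^z)$ satisfies, for $|\operatorname{Im}z|\le\pi/2-1/n$,
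$$
|F(z)|\le2nM_2e^{n\operatorname{Re}z},\qquad|1-F(z)|\le2nM_1e^{-n\operatorname{Re}z}.
$$
In particular, $M_1,M_2>0$ and $\int_{\mathbb R}F'=1$. After a real translation of $z$, both constants $M_i$ can be replaced by $\Lambda$. Cauchy's estimate on discs of radius $1/n$ then gives
$$
|F'(z)|\le2en^2\Lambda\,e^{-n|\operatorname{Re}z|}\qquad\text{for }|\operatorname{Im}z|\le\frac{\sigma\pi}2,\qquad\sigma=1-\frac4{\pi n}.
$$

*3) The exponent.* Apply the Poisson inequality on this strip to $\ln|F'|$, which is subharmonic and bounded above. For real $z$,
$$
\ln|F'(z)|\le\ln(2en^2\Lambda)-\frac n\pi\int_{\mathbb R}\frac{|z+\sigma s|}{\cosh s}\,ds\le\ln(2en^2\Lambda)-n\max\{\sigma\kappa,|z|\}.
$$
The last step uses (1), Jensen's inequality, and the fact that the integral is even and convex in $z$. Integrating over $\mathbb R$ and using $n\ge8$,
$$
1\le2en^2\Lambda\Big(2\sigma\kappa+\frac2n\Big)e^{-n\sigma\kappa}\le63\,n^2\Lambda\,e^{-\kappa n}.
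$$
Thus $\bar\delta\Lambda\ge3000\,e^{-2\kappa}/63>4$. ∎

## V. Constructive Safety Control with Partial-State Feedback

The controller is built recursively, with one step for each measured state.

### A. Initial Step: A Safe Reference

Generate a reference for the output by
$$
\dot x_1^*=\rho(x_1^*),\qquad x_1^*(0)=x_1(0). \tag{13}
$$
By Assumption 2, $x_1^*(t)\in\mathcal S$ and $|\dot x_1^*(t)|\le\bar\rho$ for all $t\ge0$. The safety constraints enter the design only here.

### B. Recursive Steps: Tracking across Each Gap

For $q=1,\ldots,p$, put $\tilde x_q=x_{a_q}-x^*_{a_q}$. With a gain $\lambda_q\ge1$, define the next virtual control input by
$$
\dot\zeta_q=\lambda_q\big(A_{\ell_q}\zeta_q+b_{\ell_q}\tilde x_q\big),\qquad\zeta_q(0)=0,\qquad x^*_{a_{q+1}}=-\lambda_q^{\ell_q}c_{\ell_q}\zeta_q . \tag{14}
$$
Finally, set $u=x^*_{m+1}$ and $\tilde x_{p+1}=0$. This is a linear controller with reference signal $x_1^*$.

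The scaled state of the $q$-th subsystem is
$$
X_q=\big[\tilde x_q;\ \lambda_q^{-1}x_{a_q+1};\ \ldots;\ \lambda_q^{1-\ell_q}x_{a_q+\ell_q-1};\ \zeta_q\big].
$$

**Proposition 2.** Suppose that Assumptions 1 and 2 hold with $\bar\delta\le e^{-\kappa\ell}/(16\ell^2)$, and that $x_1(0)\in\mathcal S$. Let $C=\max_{l\le\ell}C_l$. Then every closed-loop trajectory satisfies
$$
\|X_q\|_t\le C|X_q(0)|+\frac{L_q}{\lambda_q}\Big(1+\max_j\|X_j\|_t\Big), \tag{15}
$$
where $L_q$ depends only on the problem data and on $\lambda_1,\ldots,\lambda_{q-1}$.

*Proof.* Write $\lambda=\lambda_q$ and $l=\ell_q$. In the time variable $\lambda t$, the state $X_q$ satisfies (12). With $i=a_q+j-1$, the perturbations are
$$
w_j=\delta_i\chi_{j+1}+\lambda^{-j}f_i-\mathbf 1_{\{j=1\}}\lambda^{-1}\dot x^*_{a_q}+\mathbf 1_{\{j=l\}}\lambda^{-l}(I+\delta_i)\tilde x_{q+1}.
$$
The last term has norm at most $2\lambda^{-1}|\tilde x_{q+1}|$. By Assumption 1 and $\lambda\ge1$,
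$$
\lambda^{-j}|f_i|\le\lambda^{-1}\bar f\Big(1+\ell|X_q|+\mathbf 1_{\{q>1\}}|x^*_{a_q}|+\sum_{2\le h<a_q}|x_h|\Big).
$$
For $q=1$, we have $|\dot x_1^*|\le\bar\rho$. For $q>1$, (14) shows that $x^*_{a_q}$, $\dot x^*_{a_q}$ and the states $x_h$ with $2\le h<a_q$ are linear functions of $X_1,\ldots,X_{q-1}$. Their coefficients involve only $\lambda_1,\ldots,\lambda_{q-1}$.

Therefore
$$
|w_j|\le\bar\delta|\chi_{j+1}|+\lambda^{-1}L_q'\big(1+\max_h|X_h|\big)
$$
for a constant $L_q'$ with the stated dependence. Since $l\le\ell$, Proposition 1 applies and gives (15). ∎

### C. Small-Gain Synthesis and Main Result

**Theorem 3.** Consider the plant (3) under Assumptions 1 and 2. For every order $m$, dimension $d$ and placement of sensors with longest gap $\ell$,
$$
\frac{e^{-\kappa\ell}}{16\,\ell^2}\le\delta^*_{\rm lin}\le\delta^*\le550\,\ell^{3/2}2^{-\ell},\qquad\delta^*_{\rm lin}\le3000\,\ell^2e^{-\kappa\ell}.
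$$
Whenever $\bar\delta\le e^{-\kappa\ell}/(16\ell^2)$, the controller (13)–(14) with suitable gains meets the objective (4) and guarantees $|x_1(t)-x_1^*(t)|\le\varepsilon$ for all $t\ge0$.

**Corollary 2.** There is a universal constant $\delta_0>0$ with the following property. Let $0<\bar\delta\le\delta_0$ and $L=\ln(1/\bar\delta)$. The problem is solvable if $\ell\le0.85L$ and is not solvable if $\ell\ge1.45L$. The least number $p^*$ of measured states for which it is solvable satisfies
$$
\frac m{1.45L}<p^*\le\Big\lceil\frac m{\lfloor0.85L\rfloor}\Big\rceil .
$$

### D. Proofs of Theorem 3 and Corollary 2

Let $\bar\delta\le e^{-\kappa\ell}/(16\ell^2)$. The closed loop satisfies the Carathéodory conditions and has linear growth, so the controller is complete at every initial state with $x_1(0)\in\mathcal S$.

Choose $0<\tau\le1/2$ with $\tau(2+2C\ell R)\le\varepsilon/2$. Then choose, in this order,
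$$
\lambda_1\ge\max\{1,\ L_1/\tau,\ 2C\ell R/\varepsilon\},\qquad\lambda_q\ge\max\{1,\ L_q/\tau\}\quad(q=2,\ldots,p).
$$
The initialization gives $|X_1(0)|\le\ell R/\lambda_1$, and $|X_q(0)|\le\ell R$ for every $q$.

Let $Y=\max_q\|X_q\|_t$. By (15), $Y\le C\ell R+(1+Y)/2$, so $Y\le2C\ell R+1$ for all $t$. Thus $x_2,\ldots,x_m$ and $u$ are bounded. Applying (15) with $q=1$ gives
$$
\|x_1-x_1^*\|_t\le\frac{C\ell R}{\lambda_1}+\tau(2+2C\ell R)\le\varepsilon .
$$
Since $x_1^*(t)\in\mathcal S$, this proves (4) and the lower bound.

For the upper bounds, take the corridor $\mathcal S=\{x_1:|\nu^Tx_1|\le1\}$ and $\rho=0$. The prescribed set of initial states has positive measure. Theorem 1 contradicts the first requirement in (4), and Theorem 2 contradicts the second. When a stated upper bound is at least one, it holds trivially. This proves Theorem 3.

For Corollary 2, note that $0.85\kappa<1<1.45\ln2$ and that $\ell^{3/2}2^{-\ell}$ decreases for $\ell\ge3$. The two solvability statements therefore follow from Theorem 3 when $L$ is large. Finally, $p$ sensors leave a gap of at least $m/p$, while $\lceil m/l\rceil$ sensors suffice to make every gap at most $l$. ∎

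## VI. Conclusion

For the cascade systems studied here, the tolerable error in the control coefficients decays exponentially with the longest gap between sensors. Above the threshold of Theorem 1, no causal controller can keep the output in a corridor. Below the threshold of Theorem 3, a recursive linear design inherits safety, up to an arbitrarily small margin, from a single-integrator controller with any number of constraints.

Two questions are not settled here. The exponential base is exactly $e^{4G/\pi}$ for linear controllers, but for arbitrary controllers we have only placed it between $2$ and $e^{4G/\pi}$. Also, the constants are not optimized: Theorem 1 gives no information for $\ell\le14$, which includes the fourth-order vehicle model of [1].

## Appendix A: Proof of Lemma 1

Put $h=-P/Q$ on $(0,\infty)$. Since $Q$ has nonnegative coefficients, $0\le tQ'\le nQ$.

Suppose that $P+cQ$ is not $\eta$-transversal. Then there is a $t>0$ at which $|P+cQ|\le\eta\mu$ and $|P'+cQ'|\le\eta k\mu/t$. At this $t$,
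$$
|c-h|\le\eta w,\qquad|h'|=\Big|\frac{P'+cQ'}Q-\frac{(P+cQ)Q'}{Q^2}\Big|\le\frac{2n\eta w}t .
$$
So $c$ lies within $\eta\sup w$ of $h(E)$, where $E=\{t>0:|h'(t)|\le2n\eta w(t)/t\}$.

The set $E$ is defined by the two inequalities
$$
2n\eta\,\frac{\mu Q}t\pm(P'Q-PQ')\ge0 .
$$
Their left sides are polynomials of degree at most $2n-1$, so $E$ has at most $4n$ connected components. Their images under $h$ are intervals of total length at most
$$
\int_E|h'|\,dt\le2n\eta\int_0^\infty w\,\frac{dt}t .
$$
Enlarging each interval by $\eta\sup w$ on both sides gives the claim. ∎

## Appendix B: Proof of Corollary 1

Add $x_2$ and $x_3$ to the measured states; the controller may ignore them. The longest gap now has length between $\ell-2$ and $\ell$ and starts at an index $a\ge3$. Theorem 1 applies to these sensors. It gives a trajectory with $f_i=0$, $\delta_1=\delta_2=0$ and $|\nu^Tx_1(t_1)|>M$ for some $t_1>0$.

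Mollifying the $\delta_i$ preserves their bounds and approximates them in $L^1[0,t_1]$. By continuous dependence, we may thus assume that they are smooth in $t$. Then $x_1$ is of class $C^3$.

Approximate $x_1$ in $C^3[0,t_1]$ by a polynomial curve $\Pi$. We claim that $\Gamma=(\Pi,\Pi',\Pi'')$ can be made an injective immersion by a further small perturbation of degree at most five. By Hermite interpolation, each of the equations $\Gamma(s)=\Gamma(t)$ with $s\ne t$, and $\Gamma'(t)=0$, imposes $3d\ge3$ independent conditions on the perturbation. Each involves at most two time parameters, so the perturbations that satisfy either one form a null set. This proves the claim.

The inverse of $\Gamma$ is then Lipschitz on $\Gamma([0,t_1])$. It extends to a Lipschitz map $\vartheta:\mathbb R^{3d}\to[0,t_1]$.

Solve the equations of $x_4,\ldots,x_m$ and of the controller with $(x_1,x_2,x_3)$ replaced by $\Gamma$. By continuous dependence, the solution exists on $[0,t_1]$ and is close to the original one. Hence the Lipschitz function
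$$
f_3(t)=\Pi'''(t)-\big(I+\delta_3(t)\big)x_4(t)
$$
satisfies $|f_3|\le\bar f$ if the approximation is close enough.

Finally, replace $t$ by $\vartheta(x_1,x_2,x_3)$ in $f_3$ and in $\delta_3,\ldots,\delta_m$. The resulting plant is admissible, time-invariant and triangular. The curve just constructed is one of its closed-loop trajectories. It starts arbitrarily close to $x(0)$ and satisfies $|\nu^Tx_1(t_1)|>M$. ∎
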